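\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ymin}{y_{\mathrm{min}}}
\newcommand{\ynat}{y^{\mathrm{nat}}}
\newcommand{\glo}{\underline{g}}
\newcommand{\ghi}{\overline{g}}

\title{Dose-Optimal Tapering With An Unknown Dose Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study how to minimize the cumulative dose of a drug while keeping well-being above a threshold. Gradu and Recht proved that greedy dosing is optimal for a class of linear opponent processes, given full knowledge of the system. We determine exactly which linear dose responses make greedy dosing optimal. For all of them, we then give a protocol whose cumulative dose never exceeds the clairvoyant optimum, although it knows neither the response nor the natural progression of well-being. It needs only a lower bound on the immediate effect, an envelope for the response, and a dose cap. The price is some violation of the threshold. Suppose the cap bounds the drug level of some feasible schedule, and let $W$ be the total variation of the natural progression. If the envelope is $O(k^{-\nu})$ at lag $k$ for some $\nu>2$, the violations sum to $O(1+W)$ uniformly in the horizon, and this order is optimal. For sums of exponentials of bounded total weight, the bound over $T$ steps is $O(W\log T+\log^2T)$, whatever the number of modes and their time constants. The system need not be minimum phase.
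\end{abstract}

\section{Introduction}

A person who is coming off a medication wants to take as little as possible without feeling too unwell. Tolerance makes this hard, since a dose that helps today raises the need for later doses. Gradu and Recht \cite{GR} cast the task as a control problem for a linear system. Their optimality theorem states that, for \emph{linearly progressing opponent processes}, it is best to take at each step the smallest dose that meets the next constraint. Computing that dose requires the whole dose response and the next value of the natural progression. For an unknown response they propose integral control, without a bound on the dose it uses, and they leave open the gap between it and the optimum. This paper strengthens their optimality theorem in both its hypothesis and the knowledge it requires.

In Section~\ref{sec:prelim}, we call a response \emph{deferrable} if the after-effects of a unit dose can be matched by later doses totalling at most one unit. In Section~\ref{sec:known}, we prove that greedy dosing is optimal for every natural progression if and only if the response is deferrable. A single recursion decides this. When the condition fails, no deterministic protocol that sees only one step ahead is always optimal.

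Section~\ref{sec:budget} contains the main result. For deferrable responses, we give a protocol that uses only coarse bounds on the response, and whose cumulative dose is at most the clairvoyant optimum at every horizon. If its dose cap is large enough, its total violation is controlled by one-step forecast errors. For an envelope of order $k^{-\nu}$ with $\nu>2$, this gives total violation $O(1+W)$, where $W$ is the total variation of the natural progression. A protocol with the same dose guarantee cannot improve on this order even if it knows the response. We count violations without cancellation, so good days do not offset bad ones.

The obstacle is that errors can compound. For the response $(1,-2,0,\dots)$, an excess dose of $\epsilon$ can force a greedy patient to add $2\epsilon$ at the next step, then $4\epsilon$, and so on. Accurate tracking of the threshold therefore does not imply a small dose. Our protocol keeps a corrected record of its past doses, which certifies a lower bound on the optimum. It spends only what has been certified, and it leaves untreated the withdrawal that its own errors may have caused.

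In Section~\ref{sec:integral}, we compare with integral control. We give an instance on which integral control prescribes exponentially growing doses while the optimum is a single dose. The instance also shows that the average guarantee stated in \cite[Theorem 5.1]{GR} is missing a term, and we supply a replacement.

\section{Related Work}\label{sec:related}

\paragraph{Optimality of Greedy Dosing.} The model, the minimum effective dose, and the idea of moving part of a dose to a later time come from \cite[Theorem 4.2]{GR}. We know of no later strengthening of that theorem. Our comparison lemma is a convolution form of the least-element argument for complementarity problems that are solvable as linear programs, due to Mangasarian \cite{Man} and Cottle and Pang \cite{CP}. The deferrability condition is closely related to the $n$-step vectors and hidden Minkowski matrices of \cite{PC,ML}. That theory assumes that the matrix is known.

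\paragraph{Online and Adaptive Control.} Classical one-step-ahead adaptive control assumes a minimum-phase system \cite{GRC}. This excludes summable responses whose total negative effect outweighs their total positive effect. Work on online control with constraints \cite{LDL,LYY,JHA} treats much more general costs, but takes the dynamics as known and compares with fixed feedback policies. Running budgets are used in conservative bandits \cite{WSLS} and anytime-competitive learning \cite{YLLWR} to keep up with a given baseline policy. Our baseline is the offline optimum of an unknown system, so the budget itself must be certified from observations.

\paragraph{Online Prediction.} Our forecasts use standard tools: online gradient descent \cite{Zin}, weighted majority \cite{LW}, and chaining \cite{GG}. Horizon-free loss bounds from covers at many scales appear for noiseless problems in \cite{LPS,DMM}, and corrupted feedback is studied in \cite{PPS}. Lemma~\ref{lem:forecast} adapts these ideas. What is new here is the conversion of forecast error into guarantees on dose and well-being.

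\section{Problem Setting and Preliminaries}\label{sec:prelim}

We use the model of \cite{GR}. A \emph{schedule} is a sequence of doses $u_t\ge0$, with $u_t=0$ for $t<0$. Well-being starts at $y_0=\ynat_0$ and follows
\begin{equation}\label{eq:dyn}
y_{t+1}=(g*u)_t+\ynat_{t+1},\qquad (g*u)_t=\sum_{k=0}^t g(k)u_{t-k}.
\end{equation}
The \emph{response} $g$ has $g(0)>0$, and the \emph{natural progression} $\ynat$ is arbitrary. Given a threshold $\ymin$, define for $t\ge-1$ the \emph{demand} and the \emph{deficit}
\[
b_t=\ymin-\ynat_{t+1},\qquad d_t=\ymin-y_{t+1}=b_t-(g*u)_t .
\]
Fix a horizon $T$. A schedule is \emph{feasible} if $(g*u)_t\ge b_t$ for $0\le t<T$. Let $\OPT_T$ be the least value of $\sum_{t<T}u_t$ over feasible schedules. With $(x)_+=\max(x,0)$, the \emph{total violation} and the \emph{total variation} are
\[
V_T=\sum_{t=0}^{T-1}(d_t)_+,\qquad W_T=\sum_{t=0}^{T-1}|b_t-b_{t-1}|=\sum_{t=0}^{T-1}|\ynat_{t+1}-\ynat_t| .
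\]

\paragraph{Deferring a Dose.} Suppose a unit dose is not needed today. It is worth skipping if its later effects can be obtained at no greater cost.

\begin{definition}[Deferrable Response]\label{def:defer}
The response $g$ is \emph{deferrable} up to $T$ if there are $p_1,\dots,p_{T-1}\ge0$ such that
\[
\sum_{j=1}^{T-1}p_j\le1\qquad\text{and}\qquad\sum_{j=1}^k p_j\,g(k-j)\ge g(k)\quad\text{for }1\le k<T .
\]
We set $p_0=0$ and call $p$ a \emph{replacement schedule}. The \emph{level} of a schedule $u$ with respect to $p$ is the sequence $x$ defined recursively by $x_t=u_t+(p*x)_t$.
\end{definition}

A response that is deferrable up to $T$ is also deferrable up to every shorter horizon.

\begin{remark}\label{rmk:lpop}
A linearly progressing opponent process (LPOP) \cite{GR} has $g(k)>0$ for $k<\tau_0$ and $g(k)\le0$ for $k\ge\tau_0$. In addition, for some $\alpha\in[0,1)$, it has $g(k+1)\le\alpha g(k)$ for $k<\tau_0-1$ and $|g(k+1)|\ge\alpha|g(k)|$ for $k\ge\tau_0$. These conditions give $g(k)\le\alpha g(k-1)$ for all $k\ge1$. So every LPOP is deferrable up to every horizon, with $p_1=\alpha$ and all other $p_j=0$. The level is then $x_t=\sum_k\alpha^ku_{t-k}$, the amount of drug present if a fraction $\alpha$ is retained at each step. Doses of at most $(1-\alpha)U$ give levels of at most $U$.
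\end{remark}

\begin{example}
Let $h(k)=\sum_i c_i\lambda_i^k$ be a finite sum with $c_i>0$ and $0<\lambda_i<1$, describing a drug eliminated from several compartments. Let $\kappa\ge0$ be any tolerance kernel with $\kappa_0=0$. Then $g=h-\kappa*h$ is deferrable up to every horizon, with no ordering of time constants.

To see this, let $\mathbf 1_0$ be the unit impulse. Kaluza's theorem \cite{Kal} says that if $h$ is positive and $h(k)^2\le h(k-1)h(k+1)$ for all $k\ge1$, then the solution $p$ of $h-p*h=h(0)\mathbf 1_0$ is nonnegative. The hypothesis holds by Cauchy--Schwarz. Summing the identity gives $\sum_jp_j<1$. Finally, $g-p*g=h(0)(\mathbf 1_0-\kappa)$ is nonpositive at all positive lags.
\end{example}

\section{Optimal Tapering With A Known Dose Response}\label{sec:known}

In this section we identify the responses for which greedy dosing is optimal. The proof yields a comparison principle that we use again in Section~\ref{sec:budget}.

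\begin{definition}[Minimum Effective Dose \cite{GR}]
The \emph{minimum effective dose (MED)} schedule is
\[
u^\star_t=\frac1{g(0)}\Bigl(b_t-\sum_{k=1}^t g(k)u^\star_{t-k}\Bigr)_+ .
\]
\end{definition}

The MED schedule is always feasible. Let $p^\star$ be the MED schedule for the particular demand $b_0=0$, $b_k=g(k)$ for $k\ge1$. Thus $p^\star_0=0$ and
\begin{equation}\label{eq:pstar}
p^\star_k=\frac1{g(0)}\Bigl(g(k)-\sum_{j=1}^{k-1}p^\star_j\,g(k-j)\Bigr)_+ \qquad(k\ge1).
\end{equation}

\begin{theorem}\label{thm:char}
For any $g$ with $g(0)>0$ and any horizon $T$, the following are equivalent.
\begin{enumerate}
\item[(a)] The response $g$ is deferrable up to $T$.
\item[(b)] $\sum_{k=1}^{T-1}p^\star_k\le1$.
\item[(c)] For every $\ynat$, the MED schedule has cumulative dose $\OPT_T$.
\item[(d)] Some deterministic protocol that chooses $u_t$ from $g$, $T$ and $b_{-1},\dots,b_t$ is feasible and has cumulative dose $\OPT_T$ for every $\ynat$.
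\end{enumerate}
\end{theorem}

Say that a schedule $\hat u$ \emph{never overshoots} if, for each $t<T$, either $\hat u_t=0$ or $(g*\hat u)_t\le b_t$. Such a schedule need not be feasible.

\begin{lemma}\label{lem:compare}
Let $g$ be deferrable up to $T$ with replacement schedule $p$. Suppose $\hat u$ never overshoots, and let $v$ be a feasible schedule with level $x$. Then:
\begin{enumerate}
\item[(i)] $\sum_{t<T}\hat u_t\le\sum_{t<T}v_t$;
\item[(ii)] at any time $t<T$ with $\hat u_t\ge x_t$, we have $(g*\hat u)_t\ge b_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q_0=0$ and $q_k=((p*g)_k-g(k))/g(0)\ge0$ for $1\le k<T$. Since $v=x-p*x$,
\begin{equation}\label{eq:factor}
g*v=(g-p*g)*x=g(0)(x-q*x).
\end{equation}
The same identity holds for $\hat u$ and its level $\hat x$. Define
\[
\Phi_t(x)=\max\bigl\{(p*x)_t,\ b_t/g(0)+(q*x)_t\bigr\},
\]
which depends only on $x_0,\dots,x_{t-1}$ and is nondecreasing in each of them. Since $v$ is nonnegative and feasible, $x_t\ge\Phi_t(x)$. Since $\hat u$ never overshoots, $\hat x_t\le\Phi_t(\hat x)$. By induction, $\hat x_t\le x_t$ for all $t<T$.

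For (i), write
\[
\sum_{t<T}(v_t-\hat u_t)=\sum_{t<T}\Bigl(1-\sum_{j=1}^{T-1-t}p_j\Bigr)(x_t-\hat x_t)\ge0 .
\]
For (ii), we have $\hat x_t\ge\hat u_t\ge x_t$ and $(q*\hat x)_t\le(q*x)_t$. So \eqref{eq:factor} gives $(g*\hat u)_t\ge(g*v)_t\ge b_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The MED schedule is feasible and never overshoots, so Lemma~\ref{lem:compare}(i) shows that (a) implies (c). For the demand that defines $p^\star$, a single unit dose at time $0$ is feasible. Hence (c) implies (b). Under (b), $p^\star$ is a replacement schedule, which gives (a). Clearly (c) implies (d).

Now assume (d). Fix a demand $b$ and a time $t<T$, and let $u$ be the protocol's schedule. Take an optimal schedule for horizon $t+1$ and extend it by zeros. Lower the demands after time $t$ until this extension is feasible up to $T$. This change does not affect $u_0,\dots,u_t$. Optimality on the changed demand therefore gives
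\[
\sum_{s\le t}u_s\le\OPT_{t+1}\le\sum_{s\le t}u^\star_s .
\]
If $u_s=u^\star_s$ for all $s<t$, this yields $u_t\le u_t^\star$, while feasibility yields $u_t\ge u^\star_t$. By induction $u=u^\star$, and (c) follows.
\end{proof}

\begin{example}
Let $g=(1,a,-c,0,0,\dots)$ with $a,c>0$. This opponent process is never an LPOP, since that would require both $\alpha\ge a$ and $0\ge\alpha c$. Recursion \eqref{eq:pstar} gives $p^\star_{2j}=0$ and $p^\star_{2j+1}=ac^j$. So the MED is optimal for all horizons and all natural progressions exactly when $a+c\le1$.
\end{example}

\section{Tapering By Budgeted Control}\label{sec:budget}

From now on, $g$ and $\ynat$ are unknown, and $u_t$ is chosen after seeing only $y_0,\dots,y_t$. The protocol is given a dose cap $U>0$ and bounds
\begin{equation}\label{eq:prior}
0<\glo\le g(0),\qquad |g(k)|\le\ghi(k)\quad\text{for all }k\ge0 .
\end{equation}
We call $\ghi$ the \emph{envelope} and put $\Gamma_T=\sum_{k<T}\ghi(k)$. The protocol is not given a replacement schedule.

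At time $t$ it consults a \emph{forecast}. This is a continuous function $F_t:[0,U]\to\mathbb R$, where $F_t(u)$ is a guess of the deficit that dose $u$ would produce. We first allow arbitrary forecasts and construct good ones afterwards. Their errors are
\[
\varepsilon_t=d_t-F_t(u_t),\qquad E_T=\sum_{t=0}^{T-1}|\varepsilon_t| .
\]
The \emph{budgeted protocol} starts from a budget $B_0\in[0,U]$ and repeats three steps.
\begin{enumerate}
\item From the earlier corrections $z_0,\dots,z_{t-1}$, compute the allowance $r_t=\sum_{k=1}^t\ghi(k)|z_{t-k}|$.
\item Take the least dose $u_t\in[0,B_t]$ with $F_t(u_t)\le r_t$. If there is none, take $u_t=B_t$.
\item Observe $d_t$, and set $B_{t+1}=B_t+z_t$, where
\begin{equation}\label{eq:z}
z_t=\begin{cases}
\min\{(d_t-r_t)/\ghi(0),\ U-B_t\}&\text{if }d_t\ge r_t,\\[2pt]
\max\{(d_t-r_t)/\glo,\ -u_t\}&\text{if }d_t<r_t .
\end{cases}
\end{equation}
\end{enumerate}
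The corrected dose $u_t+z_t$ is a cautious estimate, made in hindsight, of what was needed. The allowance $r_t$ bounds the part of today's deficit that could be due to past differences between actual and corrected doses. The protocol does not try to remove that part.

\begin{theorem}\label{thm:main}
Let $g$ satisfy \eqref{eq:prior} and be deferrable up to $T$ with replacement schedule $p$. For any $\ynat$ and any forecasts, the budgeted protocol has $0\le u_t\le B_t\le U$ and
\begin{equation}\label{eq:dose}
\sum_{s<t}u_s\le\OPT_t+B_0-B_t\qquad\text{for all }t\le T .
\end{equation}
If some feasible schedule has level at most $U$ at all times $t<T$, then also
\begin{equation}\label{eq:viol}
V_T\le\Gamma_T\,(U-B_0)+\frac{2\Gamma_T}{\glo}\,E_T .
\end{equation}
\end{theorem}

\begin{proof}
If $0\le B_t\le U$, then $0\le u_t\le B_t$ and $-u_t\le z_t\le U-B_t$. By induction, all budgets lie in $[0,U]$, and $\hat u=u+z$ is a schedule. The choice of $r_t$ gives
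\begin{equation}\label{eq:gz}
(g*z)_t\le g(0)z_t+r_t .
\end{equation}

\emph{The dose.} We claim that $\hat u$ never overshoots. Suppose $\hat u_t>0$. If $d_t\ge r_t$, then $z_t\ge0$ and $g(0)z_t\le\ghi(0)z_t\le d_t-r_t$. If $d_t<r_t$, then $z_t\ne-u_t$, so $z_t=(d_t-r_t)/\glo<0$, and again $g(0)z_t\le d_t-r_t$. In both cases \eqref{eq:gz} gives
\[
(g*\hat u)_t=b_t-d_t+(g*z)_t\le b_t ,
\]
which proves the claim. Lemma~\ref{lem:compare}(i) at horizon $t$ now gives $\sum_{s<t}\hat u_s\le\OPT_t$. Since $\sum_{s<t}z_s=B_t-B_0$, this is \eqref{eq:dose}.

\emph{The corrections.} Suppose $z_t<0$. Then $u_t>0$, and $F_t(u)>r_t$ for all $0\le u<u_t$. By continuity $F_t(u_t)\ge r_t$, so
\[
\glo\,|z_t|\le r_t-d_t\le-\varepsilon_t .
\]
Thus every negative correction is paid for by a forecast error. The positive corrections are then controlled by the range of the budget:
\begin{equation}\label{eq:sumz}
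\sum_{t<T}|z_t|=B_T-B_0+2\sum_{t<T}(-z_t)_+\le U-B_0+\frac2{\glo}\sum_{t<T}(-\varepsilon_t)_+ .
\end{equation}

\emph{The deficits.} Assume that some feasible schedule has level at most $U$. We show that for $t<T$,
\begin{equation}\label{eq:step}
d_t\le r_t+\ghi(0)|z_t|+(\varepsilon_t)_+ .
\end{equation}
This is clear if $d_t<r_t$. If $u_t<B_t$, then $F_t(u_t)\le r_t$, so $d_t\le r_t+\varepsilon_t$. It remains to treat $d_t\ge r_t$ and $u_t=B_t$. If the minimum in \eqref{eq:z} equals its first term, then $d_t=r_t+\ghi(0)z_t$. Otherwise $z_t=U-B_t$, and so $\hat u_t=U$. Lemma~\ref{lem:compare}(ii) gives $(g*\hat u)_t\ge b_t$, and hence
\[
d_t=b_t-(g*\hat u)_t+(g*z)_t\le g(0)z_t+r_t .
\]
This proves \eqref{eq:step}.

The right side of \eqref{eq:step} is nonnegative, so it also bounds $(d_t)_+$. Its first two terms equal $\sum_{k=0}^t\ghi(k)|z_{t-k}|$. Summing over $t$ gives
\[
V_T\le\Gamma_T\sum_{t<T}|z_t|+\sum_{t<T}(\varepsilon_t)_+ .
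\]
Now \eqref{eq:viol} follows from \eqref{eq:sumz} and $\Gamma_T\ge\glo$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 4.2]{GR} as its zero-error case. With exact forecasts and a large enough $B_0=U$, all corrections vanish and the protocol takes the MED. The two bounds then say that it is feasible and optimal. By Theorem~\ref{thm:char}, deferrability therefore cannot be weakened in Theorem~\ref{thm:main}.
\end{remark}

We next construct forecasts from the observed history. They are accurate whatever doses are taken, so no exploratory doses are needed. The following lemma is proved in Appendix~\ref{app:forecast}. Its norms are taken over the lags $k<T$.

\begin{lemma}\label{lem:forecast}
There are forecasts, computed from past doses and well-being, with the following guarantees for every $\ynat$ and all doses in $[0,U]$.
\begin{enumerate}
\item[(i)] If $T$ is known and $g$ has envelope $\ghi$, then $E_T\le W_T+2\Gamma_TU\sqrt T$.
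\item[(ii)] Let $T\le\infty$, and let $g$ lie in a known class of responses of $\ell^1$ norm at most $M$. Suppose that for each $j\ge1$ the class is covered by $N_j<\infty$ balls of $\ell^1$ radius $2^{-j}M$. Then for every finite $t\le T$,
\[
E_t\le104\,W_t+48\,MUH,\qquad\text{where }H=\sum_{j\ge1}2^{-j}\log_2N_j .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:rates}
Let $g$ satisfy \eqref{eq:prior} and be deferrable up to $T$, and suppose some feasible schedule has level at most $U$. Run the budgeted protocol with $B_0=0$. Then
\[
\sum_{s<t}u_s\le\OPT_t\qquad\text{for all }t\le T,
\]
and the forecasts of Lemma~\ref{lem:forecast} give the following bounds.
\begin{enumerate}
\item[(a)] If $\ghi(k)=O(k^{-\nu})$ for some $\nu>2$, then
\[
V_T\le C\,(U+W_T).
\]
The constant $C$ depends only on $\glo$ and $\ghi$, and the protocol does not depend on $T$.
\item[(b)] Let $g(k)=\sum_\lambda c_\lambda\lambda^k$, with any number of unknown modes $\lambda\in[0,1)$ and with $\sum_\lambda|c_\lambda|/(1-\lambda)\le M$. If $M$ and $T\ge2$ are known, we may take $\ghi(k)=M/(k+1)$, and then, for an absolute constant $C$,
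\[
V_T\le C\,\frac{M\log T}{\glo}\,\bigl(W_T+MU\log T\bigr).
\]
\item[(c)] For any envelope and known $T$, using $O(T)$ arithmetic operations per step,
\[
V_T\le\Gamma_TU+\frac{2\Gamma_T}{\glo}\bigl(W_T+2\Gamma_TU\sqrt T\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The dose bound follows from \eqref{eq:dose}. Part (c) combines \eqref{eq:viol} with Lemma~\ref{lem:forecast}(i).

For (a), apply Lemma~\ref{lem:forecast}(ii) with infinite horizon to the class of all responses with envelope $\ghi$, taking $M=\sum_k\ghi(k)\ge\Gamma_T$. Appendix~\ref{app:cover} shows that $H<\infty$. Substitute into \eqref{eq:viol}.

For (b), the envelope is valid because $(k+1)(1-\lambda)\lambda^k\le(1-\lambda)\sum_{i\le k}\lambda^i\le1$. It has $\Gamma_T\le M(1+\ln T)$. Appendix~\ref{app:cover} shows that $H=O(\log T)$ for this class. Substitute into \eqref{eq:viol} and use $\glo\le M$.
\end{proof}

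\begin{remark}
With $B_0=0$ the first dose is zero. Taking $B_0=U$ removes this restriction, and the dose bound grows by at most $U$. One can also run the protocol with the threshold $\ymin+\eta$ for some $\eta>0$. Well-being is then below $\ymin$ on at most $V_T/\eta$ steps, where $V_T$, $\OPT_T$ and the condition on $U$ refer to the raised threshold.
\end{remark}

\begin{remark}
Part (b) covers tolerance that fades arbitrarily slowly. Take $\lambda=1-1/T$, $g(0)=1$, and $g(k)=-2(1-\lambda)\lambda^{k-1}$ for $k\ge1$. A patient who has always taken a unit dose and sits at the threshold has $b_{-1}=0$ and $b_t=2\lambda^t-1$ for $t\ge0$. Here $W_T\le3$, and we may take $p=0$, $U=\glo=1$ and $M=7$. Stopping abruptly gives $V_T\ge\sum_{t<T}(1-2t/T)_+\ge T/4$. The budgeted protocol has $V_T=O(\log^2T)$ and stays within the optimal dose.
\end{remark}

We finish the section by showing that the order $U+W_T$ in part (a) cannot be improved, even for the simplest LPOP.

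\begin{proposition}\label{prop:lower}
Let $g=(g_0,0,0,\dots)$ be known. Consider a possibly randomized protocol that chooses $u_t$ after seeing $y_0,\dots,y_t$, and that satisfies $\mathbb E\sum_{s<t}u_s\le\OPT_t$ for all $t\le T$ and all $\ynat$. For every $0\le W\le g_0UT$, there is a natural progression with $W_T\le W$ that admits a feasible schedule of level at most $U$, and on which
\[
\mathbb E\,V_T\ge(g_0U+W)/5 .
\]
\end{proposition}

\begin{proof}
Take $p=0$, so that levels equal doses. Any value of $y_0$ is consistent with $\OPT_1=0$, so $u_0=0$ almost surely. The constant demand $b_t=g_0U$ for $t\ge-1$ therefore gives $V_T\ge g_0U$ with $W_T=0$.

Next let $b_{-1}=0$ and $b_t=\xi_tW/T$ for $t\ge0$, where the $\xi_t$ are independent fair bits. Then $W_T\le W$, and the optimal doses are $b_t/g_0\le U$. The dose guarantee gives $g_0\sum_{t<T}\mathbb Eu_t\le W/2$. Since $u_t$ is independent of $\xi_t$,
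\[
\mathbb EV_T\ge\sum_{t<T}\mathbb E\bigl[\xi_t(W/T-g_0u_t)\bigr]=\frac12\Bigl(W-g_0\sum_{t<T}\mathbb Eu_t\Bigr)\ge\frac W4 .
\]
Some fixed choice of the bits attains this bound. Finally, $\max\{g_0U,W/4\}\ge(g_0U+W)/5$.
\end{proof}

\section{Comparison With Integral Control}\label{sec:integral}

With both gains set to $1/g(0)$, the integral controller of \cite{GR} is $u_t=(u_{t-1}+d_{t-1}/g(0))_+$. In our notation, Theorem 5.1 of that paper asserts that $\sum_{t=0}^{T-1}d_t\le y_0-\ymin$ for every $\ynat$. The telescoping step in its proof introduces an extra term $g(0)u_T$. Summing the inequalities $d_{t-1}\le g(0)(u_t-u_{t-1})$ over $0\le t\le T$ gives the correct bound,
\[
\sum_{t=0}^{T-1}d_t\le y_0-\ymin+g(0)u_T .
\]
The last term can be exponentially large.

\begin{example}\label{ex:diverge}
Take the LPOP $g=(1,-2,0,\dots)$, with $b_{-1}=0$, $b_0=2$, $b_1=-4$, and $b_t=-1$ for $t\ge2$. The schedule $(2,0,0,\dots)$ is feasible, so $\OPT_T=2$. The integral controller has $u_0=0$ and $u_{t+1}=(b_t+2u_{t-1})_+$. By induction, $u_{2j}=0$ and $u_{2j+1}=2^j+1$. For $j\ge1$ it follows that
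\[
\sum_{t=0}^{2j}d_t=\sum_{t=0}^{2j}b_t+\sum_{i<j}u_{2i+1}=2^j-j-2,
\]
although $y_0-\ymin=0$. On the same instance $W_T\le11$. So the protocol of Theorem~\ref{thm:rates}(a), with any $U\ge2$, uses a total dose of at most $2$ and has bounded total violation.
\end{example}

A bound on signed sums of deficits can be had for arbitrarily rough $\ynat$, provided some bounded schedule is feasible. The rule below applies a threshold to Lindley's queue recursion \cite{Lin}. It does not need deferrability.

\begin{proposition}\label{prop:signed}
Suppose $U\sum_k(2k+1)|g(k)|\le R<\infty$. Put $S_0=0$ and $S_{t+1}=(S_t+d_t)_+$. Take $u_t=U$ if $S_t>R$, and $u_t=0$ otherwise. If $v$ is any feasible schedule with doses in $[0,U]$, then $\sum_{s<t}u_s\le\sum_{s<t}v_s$ for all $t\le T$, and $\sum_{t\in I}d_t\le2R$ for every interval $I\subseteq[0,T)$.
\end{proposition}

\begin{proof}
Let $\gamma=\sum_kg(k)$ and $m=2U\sum_kk|g(k)|$, so that $m+|\gamma|U\le R$. Feasibility gives $d_t\le(g*(v-u))_t$. Shifting an interval by $k$ changes the sum of $v-u$ over it by at most $2kU$. Hence
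\begin{equation}\label{eq:window}
\sum_Id\le\gamma\sum_I(v-u)+m .
\end{equation}
Also, $S_t$ is the largest sum of $d$ over a possibly empty interval $[i,t)$ with $i\ge0$. If $\gamma\le0$, induction using \eqref{eq:window} gives $S_t\le m$ and $u_t=0$ throughout, which proves both claims.

Let $\gamma>0$. If $S_t>R$, let $i<t$ be the last time with $S_i\le R$. The dose is $U$ strictly between $i$ and $t$, so $S_t=S_i+\sum_{[i,t)}d\le R+\gamma U+m\le2R$. This proves the bound on deficits.

For the dose, we use induction on $t$. There is nothing to prove if no dose was taken before $t$. Otherwise let $s<t$ be the last time with $u_s=U$, and let $i<s$ be the last time before $s$ with $S_i=0$. Then $\sum_{[i,s)}d=S_s>R$, so \eqref{eq:window} gives $\sum_{[i,s)}(v-u)>U$. Hence $\sum_{[i,t)}u\le\sum_{[i,t)}v$. Add the induction hypothesis at time $i$.
\end{proof}

When $\sum_kg(k)\le0$, the rule in this proof takes no drug at all. In that regime a bounded signed sum does not distinguish tapering from stopping abruptly. This is why our main results bound $V_T$.

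\section{Conclusion \& Discussion}

Deferrability is the exact condition under which greedy tapering is optimal in the linear model. Under this condition, coarse bounds on the response suffice to stay within the optimal cumulative dose. With an adequate cap and an envelope of order $k^{-\nu}$, $\nu>2$, the resulting violation has the best possible order in $U$ and $W_T$.

Several questions remain. Our protocol needs an envelope for the whole response, which is more than integral control asks for. We do not know whether a bound on $\sum_k|g(k)|$ would suffice, or whether the logarithms in Theorem~\ref{thm:rates}(b) are necessary. The forecasts in parts (a) and (b) enumerate large covers, and only those in part (c) are cheap to compute. We have also not treated the nonlinear responses considered in \cite{GR}. Finally, the doses need not decrease monotonically, and the results concern the model \eqref{eq:dyn} only. We report no simulations or clinical evidence.

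\appendix

\section{Proof of Lemma~\ref{lem:forecast}}\label{app:forecast}

A candidate response $\theta$ gives the forecast
\[
f_t^\theta(u)=d_{t-1}-\theta(0)(u-u_{t-1})-\sum_{k=1}^t\theta(k)(u_{t-k}-u_{t-k-1}),
\]
which uses only information available at time $t$. Put $n_t=b_t-b_{t-1}$. Differencing \eqref{eq:dyn} and using $|u_s-u_{s-1}|\le U$ gives
\begin{equation}\label{eq:resid}
d_t=f_t^g(u_t)+n_t,\qquad |d_t-f_t^\theta(u_t)|\le|n_t|+U\|\theta-g\|_1 .
\end{equation}

\paragraph{Part (i).} Take $F_t=f_t^{\theta_t}$, starting from $\theta_0=0$. The loss $\ell_t(\theta)=|d_t-f_t^\theta(u_t)|$ is convex. It has a subgradient $\nabla_t$ at $\theta_t$ whose coordinates have magnitude at most $U$. Let $\theta_{t+1}(k)$ be the projection of $\theta_t(k)-\eta_k\nabla_t(k)$ onto $[-\ghi(k),\ghi(k)]$, where $\eta_k=2\ghi(k)/(U\sqrt T)$. Coordinates with $\ghi(k)=0$ stay at their correct value, zero. For the others, projection does not increase the distance to $g(k)$. Expanding the squared distance and telescoping, as in \cite{Zin}, gives
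\[
\sum_{t<T}\nabla_t(k)\bigl(\theta_t(k)-g(k)\bigr)\le\frac{(2\ghi(k))^2}{2\eta_k}+\frac{\eta_kTU^2}2=2\ghi(k)U\sqrt T .
\]
Sum over $k<T$, and use convexity together with $\sum_{t<T}\ell_t(g)=W_T$.

\paragraph{Part (ii).} Put $\delta_j=2^{-j}MU$. Let $\Theta_0=\{0\}$, and for $j\ge1$ let $\Theta_j$ be the set of centers of the $j$th cover. At each scale $j$, give every $\theta\in\Theta_j$ initial weight one. After round $t$, halve the weight of $\theta$ if $|d_t-f_t^\theta(u_t)|>2\delta_j$.

Let $m_{t,j}(u)$ be the lower weighted median of the values $f_t^\theta(u)$, $\theta\in\Theta_j$. It equals the minimum, over subsets carrying at least half the weight, of the largest value in the subset. So it is continuous in $u$. Set $F_{t,0}=m_{t,0}$. For $j\ge1$, let $F_{t,j}(u)$ be the projection of $m_{t,j}(u)$ onto
\[
[F_{t,j-1}(u)-6\delta_j,\ F_{t,j-1}(u)+6\delta_j].
\]
These functions converge uniformly to a continuous forecast $F_t$, and $|F_t-F_{t,j}|\le6\delta_j$.

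Say that scale $j$ \emph{errs} in round $t$ if $|d_t-m_{t,j}(u_t)|>2\delta_j$. Fix a finite $\tau\le T$ and $j\ge1$. Among the rounds $t<\tau$, let $A_j$ count those in which scale $j$ errs, and let $K_j$ count those with $|n_t|>\delta_j$. When scale $j$ errs, at least half of its weight is halved. By \eqref{eq:resid}, the center nearest to $g$ is halved at most $K_j$ times. Thus $2^{-K_j}\le N_j(3/4)^{A_j}$, and so
\begin{equation}\label{eq:mistakes}
A_j\le3(\log_2N_j+K_j).
\end{equation}

Now fix a round and evaluate all functions at $u_t$. If neither scale $j-1$ nor scale $j$ errs, their medians differ by at most $2\delta_{j-1}+2\delta_j=6\delta_j$. By induction, $F_{t,j}=m_{t,j}$ at all scales before the first one that errs. There are three cases.
\begin{itemize}
\item If no scale errs, then $\varepsilon_t=0$.
\item If the first scale to err is $j\ge1$, then $|\varepsilon_t|\le2\delta_{j-1}+6\delta_{j-1}=16\delta_j$.
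\item If scale $0$ errs, then \eqref{eq:resid} gives $2\delta_0<|d_t-m_{t,0}|\le|n_t|+\delta_0$. So $|n_t|>\delta_0$, and $|\varepsilon_t|\le|n_t|+7\delta_0\le8|n_t|$.
\end{itemize}
Therefore $E_\tau\le8W_\tau+16\sum_{j\ge1}\delta_jA_j$. The numbers $\delta_j$ that are smaller than $|n_t|$ sum to at most $2|n_t|$, so $\sum_{j\ge1}\delta_jK_j\le2W_\tau$. With \eqref{eq:mistakes}, this gives $E_\tau\le104W_\tau+48MUH$. \qed

\medskip
For a finite horizon, one may stop at scale $J=\lceil\log_2T\rceil$ and use $F_{t,J}$. Only the first case changes, and the bound grows by at most $2T\delta_J\le2MU$.

\section{Covering numbers for Theorem~\ref{thm:rates}}\label{app:cover}

By the usual volume argument, a ball of radius $M$ in an $n$-dimensional normed space is covered by at most $(1+2M/\epsilon)^n$ balls of radius $\epsilon$. Suppose every response in a class lies within $2^{-j-1}M$ of a vector of norm at most $M$ in a fixed subspace of dimension at most $D_j$. Taking $\epsilon=2^{-j-1}M$ gives
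\begin{equation}\label{eq:cover}
\log_2N_j\le(j+3)D_j .
\end{equation}

\paragraph{Polynomial envelopes.} In part (a), $\sum_{k\ge n}\ghi(k)=O(n^{1-\nu})$. Truncating the response after $D_j=O(2^{j/(\nu-1)})$ lags therefore gives the required approximation. Since $\nu>2$, \eqref{eq:cover} shows that $H<\infty$.

\paragraph{Sums of exponentials.} In part (b), write $g=\sum_\lambda a_\lambda\varphi_\lambda$, where $\varphi_\lambda(k)=(1-\lambda)\lambda^k$ and $\sum_\lambda|a_\lambda|\le M$. Put $L=j+1$ and $I=L+\lceil\log_2T\rceil$. It suffices to approximate each $\varphi_\lambda$ within $2^{-L}$, on the lags $k<T$, by a vector of norm at most one in a fixed subspace.

If $1-\lambda\le2^{-I}$, then $\varphi_\lambda$ has norm at most $T2^{-I}\le2^{-L}$ on these lags, and we use the zero vector. Otherwise $2^{-i-1}<1-\lambda\le2^{-i}$ for some $0\le i<I$. Put $\mu=1-2^{-i}$ and $\sigma=(\lambda-\mu)/(1-\mu)\in[0,1/2)$. The binomial theorem gives
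\[
\varphi_\lambda=\sum_{l\ge0}(1-\sigma)\sigma^l\,\psi_{i,l},\qquad\psi_{i,l}(k)=\binom kl\mu^{k-l}(1-\mu)^{l+1},
\]
where $\psi_{i,l}(k)=0$ for $k<l$ and $0^0=1$. Each $\psi_{i,l}$ is nonnegative and sums to one over $k\ge0$. Keeping the terms $l<L$ gives a vector of norm at most one, with error at most $\sigma^L\le2^{-L}$.

All these approximations lie in the span of the $\psi_{i,l}$ with $i<I$ and $l<L$. So we may take $D_j=LI$, and
\[
H\le\sum_{j\ge1}2^{-j}(j+3)(j+1)\bigl(j+1+\lceil\log_2T\rceil\bigr)=O(\log T).
\]

\end{document}
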